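# The Price of Active Security in Two-party Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether every two-party task that can be solved with statistical differential privacy (SDP) against passive corruptions can also be solved with SDP against active ones. For pure SDP the answer is yes. We show that for approximate SDP it is no. For every constant $\varepsilon\in(0,1]$ we construct a task on datasets of $n$ rows that a two-message, non-uniform polynomial-time protocol solves with passive $(\varepsilon,\mathsf{negl}(n))$-SDP. Every actively $(\varepsilon',\delta')$-SDP protocol for this task with $\varepsilon'\le\sqrt{\ln n}$ has $\delta'\ge n^{-o(1)}$, whatever its running time and number of rounds.

We also give an unconditional, though in general inefficient, passive-to-active compiler. It turns polynomial-round protocols with $\delta=n^{-\omega(\log n)}$ into actively private protocols with negligible $\delta'$, adding an arbitrarily small constant to $\varepsilon$. It applies when $\varepsilon\le1$ and the data universe has polynomial size, or when $\varepsilon\le\ln^{-4}n$ and the universe is arbitrary. In the second case the condition on $\delta$ is optimal.

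## Keywords

Differential privacy, Two-party protocols, Active security, Lower bounds, UC-security

## 1 Introduction

In the two-party model of differential privacy (DP) [2, 18, 21], two dataholders analyse their joint data, and each wants the other's view to be private. Statistical DP (SDP) in this model can be far less accurate than a trusted dataholder [18]. Computational DP (CDP) recovers the accuracy [21], which for inner products requires key agreement or oblivious transfer [12, 13]. These limitations already hold for passive corruptions.

Meisingseth, Rechberger and Schmid [20] consider active corruptions, and emulate the trusted dataholder with actively secure computation. Cryptography then does two jobs: it replaces the dataholder, and it keeps the parties from deviating. The first job is known to be unavoidable. This work is about the second. *If a task can be solved with SDP against passive parties, can it be solved with SDP against active parties?*

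There are reasons to expect so. Only privacy is required under attack, and for $\delta=0$ the implication is immediate (Section 3). The analogous statement for statistical zero knowledge is a theorem [10]. It is easy to write one passively private protocol that an active party can break, but the victim can usually defend itself by contributing randomness or by cut-and-choose. A negative answer has to rule out every such defence.

**A separation.** In our task, party $B$ privately selects a query that suits its data, and party $A$ answers it. An honestly selected query is unlikely to concentrate on any small set of $A$'s rows, so the answer is private. We prove that in *every* protocol that protects $B$'s data, $B$ keeps enough control over the query to aim it at a few rows fixed in advance. Roughly, $A$ could take this control away only by learning many suitable queries, and $B$'s privacy forbids that.

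**A compiler.** When $\delta$ is small enough, a party can defend itself alone. Before each message it privately tests whether the transcript so far is safe for datasets near its own, and stops if it is not. This turns $\delta=n^{-\Theta(g)}$ into $\delta'\approx e^{-g}$. A second version of the separation shows that this loss of a factor $\log n$ in the exponent is necessary.

**Contributions:**

- We separate passive from active two-party SDP in the standard regime of constant $\varepsilon$, negligible $\delta$ and efficient honest parties (Theorem 3.1). To our knowledge this is the first such separation for a task, as opposed to a particular protocol.
- We give an unconditional compiler (Theorem 3.3). For arbitrary data universes, polynomially many rounds and $\varepsilon=\ln^{-4}n$, we show that $\delta=n^{-\omega(\log n)}$ is the threshold for obtaining active $(O(1),\mathsf{negl})$-SDP (Corollary 3.4).
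- We show that one-way functions give actively secure SIM-CDP for the separating task, whereas the SIM\*-CDP notion of [20] cannot be met without setup by any efficient ideal functionality, even with inverse-polynomial $\delta$ (Proposition 7.1). Separations at non-zero $\delta$ were left open in [20].

**Related works.** The closest separations concern continual observation. Denisov et al. [6] show that privacy for oblivious input streams implies privacy for adaptive ones under pure DP, but not under approximate DP. Bun, Gaboardi and Wagaman [3] separate the two settings by a problem. There the pattern of interaction is part of the problem, whereas a two-party protocol may add any interaction it likes. Manipulation attacks [5] concern accuracy under attack, which we do not require.

Our compiler is an interactive relative of the privacy wrappers of Kohli and Laskowski [16] and Linder et al. [17]. Its sound sets are adapted from their stable subsets. The query lower bound of [17] has the same quasi-polynomial form as our threshold, but it concerns black-box access to a function, whereas our lower bound holds for unbounded protocols. We also use propose-test-release [7], the exponential mechanism [19] and a simple max-information bound in the spirit of [22]. The observer in Section 5 follows the heavy-query learners of [1, 15] and the blockwise density of [11].

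## 2 Preliminaries and Notation

Each party holds $n$ rows, and $n$ is also the security parameter. *Efficient* means non-uniform, probabilistic and strictly polynomial-time. Asymptotic statements are for all sufficiently large $n$.

### 2.1 Protocols and Tasks

Parties $A$ and $B$ hold $x,y\in\chi^n$ for a finite universe $\chi$. They have private coins and no setup, and they exchange finitely many messages from finite sets. A *history* $h$ is a prefix of a complete transcript $\tau$.

Let $p_x(\sigma\mid h)$ be the probability that $A$ sends $\sigma$ after $h$. The *weight* $a_x(h)$ is the product of these probabilities over $A$'s messages in $h$, and $b_y(h)$ is defined likewise for $B$. History $h$ then occurs with probability $a_x(h)b_y(h)$. Each party's output is a randomised function of its input and the transcript.

A *task* is a predicate $U(x,y,o)$. A protocol is *$\alpha$-useful* for it if, on every input pair, both outputs of an honest execution satisfy $U$ with probability at least $\alpha$.

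### 2.2 Differential Privacy

Two distributions are *$(\varepsilon,\delta)$-close* if each gives every event at most $e^\varepsilon$ times the probability that the other does, plus $\delta$. Two datasets are *adjacent* if they differ in one row.

*Definition 2.1 (Passive and active SDP).* A protocol is *passively $(\varepsilon,\delta)$-SDP* if, for all adjacent inputs of one party and every input of the other, the two transcript distributions are $(\varepsilon,\delta)$-close. It is *actively $(\varepsilon,\delta)$-SDP* if this holds for every strategy of the other party.

Given the transcript, the corrupted party's coins are independent of the honest input, so it makes no difference whether we consider transcripts or views. We use the following standard facts.

- *Group privacy.* For inputs differing in at most $d$ rows, the probabilities $P,P'$ of any event satisfy $P\le e^{d\varepsilon}(P'+d\delta)$.
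- *AboveThreshold* [8, Theorem 3.23]. Add $\mathrm{Lap}(2/\varepsilon)$ noise to a threshold and fresh $\mathrm{Lap}(4/\varepsilon)$ noise to each number in a sequence, and stop when a noisy number reaches the noisy threshold. Changing every number by at most 1 changes the probability of every sequence of decisions by a factor of at most $e^\varepsilon$.
- *Ville's inequality.* A non-negative supermartingale starting at $v$ ever exceeds $v'$ with probability at most $v/v'$.
- *Harris' inequality* [14]. For independent bits, conditioning on a decreasing event does not raise the probability of an increasing event.

## 3 Passive and Active SDP in the Two-party Model

For $\delta=0$, active security is free by a folklore argument. Let $A$ stop whenever $b_y(h)=0$ for all $y$. At every other history, passive privacy gives $a_x(h)\le e^\varepsilon a_{x'}(h)$ for adjacent $x,x'$, and this inequality does not involve $B$'s strategy. Our first result shows that a negligible $\delta$ changes the picture.

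**Theorem 3.1.** *For every constant $\varepsilon\in(0,1]$ there is a task, with rows of polynomial length and an efficient predicate, such that:*

1. *An efficient two-message protocol is $(1-o(1))$-useful and passively $(\varepsilon,\mathsf{negl}(n))$-SDP.*
2. *Every $1/100$-useful protocol that is actively $(\varepsilon',\delta')$-SDP with $\varepsilon'\le\sqrt{\ln n}$ has $\delta'\ge n^{-o(1)}$.*

Longer rows give a quantitative version.

**Theorem 3.2.** *There is a constant $c>0$ such that for every integer $1\le g\le n^{1/100}$ and every $\varepsilon\in[n^{-1/100},1]$ there is a task, with rows of length $n^{O(g)}$, such that:*

1. *A two-message protocol is $(1-o(1))$-useful and passively $(\varepsilon,n^{-g/4})$-SDP.*
2. *Every $1/100$-useful protocol that is actively $(\varepsilon',\delta')$-SDP with $\varepsilon'\le\sqrt{\ln n}$ has*
$$\delta'\ge \frac{c\,\varepsilon^4e^{-\varepsilon' g}}{g\ln n}.$$

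In the other direction we have the following compiler.

**Theorem 3.3.** *There is a constant $C$ with the following property. Let $n\ge2$, and let $\pi$ be a passively $(\varepsilon,\delta)$-SDP protocol in which each party sends at most $T$ messages. Let $\eta\in(0,1]$, $\delta'\in(0,1/2]$ and*
$$R=\left\lceil\frac{32}{\eta}\ln\frac{100(T+1)}{\delta'}\right\rceil .$$

- *(a) If $\varepsilon\le1$ and $\delta\le(n|\chi|)^{-CR}$, then $\pi$ can be compiled into an actively $(\varepsilon+\eta,\delta')$-SDP protocol.*
- *(b) If $\varepsilon\le\eta/(CR^2\ln(n/\delta'))$ and $\delta\le n^{-CR}$, then $\pi$ can be compiled into an actively $(\eta,\delta')$-SDP protocol, whatever the size of $\chi$.*

*The compiled protocol has the rounds and message sets of $\pi$, plus one stop symbol. On every input pair its outputs are within statistical distance $\delta'$ of those of $\pi$. It need not be efficient.*

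**Corollary 3.4.** *Let $\eta\in(0,1]$ be a constant.*

1. *Let $\delta=n^{-\omega(\log n)}$. Suppose that $\varepsilon\le\ln^{-4}n$, or that $\varepsilon\le1$ and $|\chi|=\mathrm{poly}(n)$. Then every polynomial-round passively $(\varepsilon,\delta)$-SDP protocol can be made actively $(\varepsilon+\eta,\mathsf{negl}(n))$-SDP, with a negligible change to its outputs.*
2. *For every constant $c>0$, some task has a two-message, $(1-o(1))$-useful, passively $(\ln^{-4}n,\,n^{-c\ln n})$-SDP protocol, but no $1/100$-useful actively $(O(1),\mathsf{negl}(n))$-SDP protocol.*

The next three sections give the constructions and intermediate statements. All proofs are in Appendix A.

## 4 A Task with a Passively Private Protocol

Both separations use one construction. Setting I gives Theorem 3.1 and Setting II gives Theorem 3.2, with $\varepsilon$ as in the respective theorem.

| Setting | $g$ | $r$ | $s$ | $j$ | $\ell$ | $\Delta$ |
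|---|---|---|---|---|---|---|
| I | $1$ | $\lceil(\ln n)^{1/3}\rceil$ | $10$ | $\lfloor r^{1/11}\rfloor$ | $r^3$ | $r^4$ |
| II | as given | $1$ | $1$ | $0$ | $n$ | $0$ |

### 4.1 The Task

A *token* is an element of $J=[n]^g$, and its entries name rows of $A$. In Setting I a token is simply a row. Put $M=n^g$, $N=M^{33}$ and $k=\lceil\log_2N\rceil+2$. The elements of $[N]$ are called *columns*. Each column points to a few tokens.

**Lemma 4.1.** *There are non-empty sets $\Gamma(z)\subseteq J$ of size at most $k$, one for each column $z$, such that:*

1. *the sets of any $M$ distinct columns together contain at least $M/2$ tokens;*
2. *every token lies in at most $2kN/M$ of the sets.*

**The data of $B$.** Each row of $y$ is a vector in $\{\pm1\}^N$. Let
$$\lambda=\ln\left(1+\frac1{\lceil4r/\varepsilon\rceil}\right),\qquad m=\left\lceil\frac{30\ln M}{\lambda^2}\right\rceil .$$
Then $\varepsilon/(6r)\le\lambda\le\varepsilon/(4r)$ and $m\le n$. Only the first $m$ rows matter. Let $S_z=\sum_{i\le m}y_{i,z}$, and call column $z$ *valid* if $S_z\ge0.9\lambda m$.

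The procedure $\mathsf{Select}(y)$ outputs a column $z$ or the symbol $\bot$, with probability proportional to
$$w_z=e^{\lambda S_z},\qquad w_\bot=\lceil\sqrt M\rceil\cdot\max_{t\in J}\sum_{z:\,t\in\Gamma(z)}w_z .$$
The weight $w_\bot$ makes $B$ give up when its selection would favour one token. We call $y$ *regular* if $\mathsf{Select}(y)$ is a valid column with probability at least $1-M^{-1/30}$.

**Lemma 4.2.** *$\mathsf{Select}$ is $(4\lambda,0)$-SDP. For every $y$ and every token $t$, it outputs a column $z$ with $t\in\Gamma(z)$ with probability at most $M^{-1/2}$. If the first $m$ rows of $y$ are uniform, then the columns are valid independently with a common probability $\rho\le M^{-12}$, and $y$ is regular with probability $1-o(1)$.*

**The data of $A$.** For every set $e$ of $s$ tokens there is a secret $u_e\in\{\pm1\}^\ell$. Its *holders* are the rows named by the tokens of $e$. Each row of $x$ is a table with one entry for each secret that it holds. Both parties' rows are padded to a common length, and the padding is ignored.

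Two rows *conflict* if they disagree on a secret that both hold. A dataset without conflicts is *consistent*, and it defines $u=(u_e)_e$. We write $x(u)$ for the consistent dataset with secrets $u$ and fixed padding.

A *query* is a tuple $\mathbf z=(z_1,\dots,z_r)$ of columns whose sets $\Gamma(z_a)$ are pairwise disjoint. For an $s$-subset $H\subseteq[r]$, let $P_H$ be the coordinatewise product of $u_e$ over all $e$ consisting of one token from each $\Gamma(z_a)$, $a\in H$. The answer to the query is
$$F(u,\mathbf z)=\sum_{H\subseteq[r],\,|H|=s}P_H\in\mathbb Z^\ell .$$
A vector $v$ is *accurate* if $\|v-F(u,\mathbf z)\|_\infty\le\Delta$.

*Definition 4.3 (The task).* If $x$ is consistent and $y$ is regular, then $U(x,y,o)=1$ exactly when $o=(\mathbf z,v)$, where $\mathbf z$ is a query of valid columns and $v$ is accurate. On all other inputs, $U=1$.

Privacy is required on all inputs, including inconsistent and irregular ones.

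### 4.2 The Protocol

Let $\nu(x)$ be the size of a maximum matching in the graph of conflicts, and let $W(x)$ be the set of endpoints of a canonical such matching. Rows outside $W(x)$ do not conflict with each other. Let $\hat u_e$ be the common entry of the holders of $u_e$ outside $W(x)$, or the all-ones vector if there are none.

> **Protocol $\pi_{\mathrm{pass}}$**
>
> 1. $B$ sends $r$ independent samples $\mathbf z$ of $\mathsf{Select}(y)$.
> 2. If $\mathbf z$ is not a query, $A$ sends $\bot$. Otherwise $A$ answers with probability $1/(1+e^{\varepsilon\nu(x)/2}/n)$, and sends $\bot$ with the remaining probability.
> 3. To answer, $A$ adds independent integer noise to each coordinate of $F(\hat u,\mathbf z)$. The value $i$ has mass proportional to $\exp\big(-\varepsilon|i|/(4\ell\binom js)\big)$, and there is no noise if $\binom js=0$. Then $A$ clamps each coordinate to $[-\binom rs,\binom rs]$ and sends the result $v$.
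> 4. Both parties output the transcript.

**Proposition 4.4.** *In both settings, $\pi_{\mathrm{pass}}$ is $(1-o(1))$-useful and passively $(\varepsilon,(rM^{-1/4})^{j+1})$-SDP.*

## 5 No Actively Private Protocol Solves the Task

Fix a $1/100$-useful, actively $(\varepsilon',\delta')$-SDP protocol with $\varepsilon'\le\sqrt{\ln n}$. The argument uses only $B$'s output, $B$'s passive privacy and $A$'s active privacy.

We run the protocol on $x(u)$ for uniform $u$, and on an independent $Y$ whose first $m$ rows are uniform and whose other rows are fixed. Let $\bar a(h)=\mathbb E_u\,a_{x(u)}(h)$. Whatever $B$ does, $A$ sends $\sigma$ after $h$ with probability $\bar a(h\sigma)/\bar a(h)$. Given the transcript and everything $B$ knows, the law of $u$ depends on the transcript alone. We say that $B$ *wins* if it outputs a query of valid columns and an accurate vector.

### 5.1 The Value of an Attack

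A *target* is a tuple $I\in J^r$. It *hits* a column $z$ if one of its tokens lies in $\Gamma(z)$.

*Definition 5.1.* For histories with $\bar a(h)>0$, define $\Phi_h(I)$ backwards from the end of the protocol.

- At a complete transcript, it is the largest posterior probability that $v$ is accurate, over all $v$ and all queries with at least $r/4$ columns hit by $I$. It is 0 if there is no such query.
- At a turn of $B$, it is $\max_\sigma\Phi_{h\sigma}(I)$.
- At a turn of $A$, it is the expectation of $\Phi_{h\sigma}(I)$ over $A$'s message.

Thus $\Phi_\emptyset(I)$ is the success probability of the best active attack on $I$. Privacy makes it small.

**Lemma 5.2.** *For every target $I$, we have $\Phi_\emptyset(I)\le\zeta:=e^{\varepsilon'gr}(2^{-\ell}+gr\delta')$.*

An honest winner attacks *some* target successfully, but that target depends on the execution. We will construct it token by token during the execution, so that its value never grows far beyond $\zeta$.

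### 5.2 An Observer

Let $P(h\mid y)=\bar a(h)b_y(h)$, let $P(h)=\mathbb E_Y P(h\mid Y)$, and let $q(y,h)=P(h\mid y)/P(h)$. The ratio $q$ changes only when $B$ speaks. Put $L=2(2e^{\varepsilon'})^m$.

**Lemma 5.3.** *With probability at least $1-4m\delta'$, every prefix $h$ of the transcript has $q(Y,h)\le L$.*

From now on, the experiment ends with a loss for $B$ whenever $B$ is about to send a message that would make $q>L$. All probabilities below refer to this truncated experiment.

We add an observer, which exists only in the analysis. It sees the messages and may ask whether all columns in a set are valid. If the answer is yes, those columns become *learned*. Put $\theta=M^{-10}$. A non-empty set $Z$ of at most $r$ unlearned columns is *heavy* if, given all that the observer has seen, its columns are all valid with probability above $\theta^{|Z|}$. After each message of $B$, the observer repeatedly asks about the first heavy set until none remains. This terminates because no set is asked about twice.

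The *rest points* are the start, the moment after each message of $A$, and the end of each run of the observer. Initially no set is heavy, since $\rho<\theta$. Messages of $A$ do not change the conditional law of $Y$. Hence
$$\text{no set is heavy at a rest point.}\tag{1}$$

**Lemma 5.4.** *Let $K_1=\lceil\ln L/\ln M\rceil=O(r^2(1+\varepsilon')/\varepsilon^2)$. With probability $1-o(1)$, the observer receives at most $K_1$ positive answers.*

### 5.3 Steering the Query

By (1), newly learned columns are unlikely to come from any small family fixed beforehand. The next lemma shows that a large family offers many ways to extend the target. For $c\ge 1$, say that $(t_1,\dots,t_c)\in J^c$ *meets* $(z_1,\dots,z_c)\in[N]^c$ if $t_a\in\Gamma(z_a)$ for at least $c/4$ indices $a$.

**Lemma 5.5.** *If $\mathcal D\subseteq[N]^c$ has more than $(2M^9)^c$ members, then at least a $2^{-c}$ fraction of $J^c$ meets some member of $\mathcal D$.*

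Together these lemmas give the main step of the lower bound.

**Proposition 5.6.** *Let $K=r(K_1+1)$, $p=1/(400K^r)$ and $\Lambda=8r^22^r/p$. If $\delta'\le1/(1600m)$, then $\zeta\ge\frac34\,p\,\Lambda^{-r}$.*

## 6 An Unconditional Compiler

We describe the compiled party $A$. Party $B$ is compiled in the same way. Let $\beta_0=\delta'/100$, and let $\gamma,\beta>0$ be parameters fixed below.

*Definition 6.1 (Broken pairs).* A history $h$ *violates* a pair $(w,w')$ of inputs of $A$ if one of $a_w(h),a_{w'}(h)$ exceeds $e^\gamma$ times the other. The pair is *broken* at $h$ if some prefix $h'$ of $h$, possibly $h$ itself, satisfies one of the following:

- $h'$ violates the pair;
- $h'$ is a turn of $A$, and $p_w(\cdot\mid h')$ or $p_{w'}(\cdot\mid h')$ gives probability above $\beta$ to the messages $\sigma$ for which $h'\sigma$ violates the pair.

**The guard.** At each of its turns, $A$ computes an integer *level* $\mathrm{lev}_x(h)\ge0$, which changes by at most 1 between adjacent inputs. It feeds the level to a single instance of AboveThreshold with privacy parameter $\eta/2$ and threshold $R/2$. If that instance stops, $A$ sends the stop symbol and both parties output $\bot$.

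**Small universes.** For part (a), take $\gamma=\varepsilon+\eta/2$ and $\beta=\beta_0/T$. The level is $\max(0,R-d)$, where $d$ is the Hamming distance from $x$ to the nearest member of a broken adjacent pair, and $d=\infty$ if there is none. If the guard allows it, $A$ sends a message from $p_x(\cdot\mid h)$.

**Arbitrary universes.** In part (b), a dataset may have too many neighbours for a union bound, so $A$ looks only at datasets obtained by erasing rows. Take
$$\psi=\frac{\beta_0}{n},\qquad\gamma=\frac{\eta}{40R\ln(1/\psi)},\qquad\beta=\frac{\beta_0}{48Tn^{4R}} .$$
Let $x^D$ be $x$ with the rows in $D$ replaced by a fixed element of $\chi$. A set $D\subseteq[n]$ of size at most $2R+1$ is *sound* for $x$ at $h$ if no pair $(x^{D'},x^{D''})$ with $D\subseteq D'\subseteq D''$ and $|D''|\le2R+1$ is broken at $h$. The level is the smallest size of a sound set. A sound set always exists, since sets of size $\min(n,2R+1)$ are sound.

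Let $G(h)$ be the family of sound sets of size at most $R$. If the guard allows it, $A$ sends $\sigma$ with probability
$$\frac{\sum_{D\in G(h)}\psi^{|D|}a_{x^D}(h\sigma)}{\sum_{D\in G(h)}\psi^{|D|}a_{x^D}(h)},\tag{2}$$
or a fixed message if the denominator is zero. An active adversary can shrink $G(h)$ many times. The proof shows that the privacy costs of these changes telescope.

In honest executions the levels stay at 0, by the following lemma.

**Lemma 6.2.** *Let $\varepsilon\le1$, and let $w,w'$ be within distance $d$ of $x$. Suppose that the transcripts of $\pi$ on $(w,y)$ and $(w',y)$ are $(\gamma-\xi,\delta_1)$-close, where $0<\xi\le1$. Then, in an execution of $\pi$ on $(x,y)$, the pair $(w,w')$ becomes broken with probability at most $2e^d\big(8\delta_1/(\xi\beta)+d\delta\big)$.*

## 7 Relating the Results to CDP Definitions

A protocol is $(\varepsilon,\delta)$-SIM-CDP [21] if the view of each efficient adversary is computationally indistinguishable from the output of an $(\varepsilon,\delta)$-SDP mechanism on the honest input. It is $(\varepsilon,\delta)$-SIM\*-CDP [20] if it UC-realises an ideal functionality in which the view of every ideal-world adversary is $(\varepsilon,\delta)$-SDP. We take "every" to include unbounded adversaries, and we measure usefulness on the real protocol.

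**Proposition 7.1.** *For the task of Theorem 3.1:*

1. *If non-uniformly secure one-way functions exist, then an efficient $(1-o(1))$-useful protocol is $(\varepsilon,\mathsf{negl}(n))$-SIM-CDP against active corruptions, without setup.*
2. *For every constant $c>0$, no $1/50$-useful protocol in the plain UC model is $(\sqrt{\ln n},n^{-c})$-SIM\*-CDP for an efficient ideal functionality.*

The definition in [20] also permits inefficient ideal functionalities. Part 2 makes no claim about those.

## 8 Conclusion and Outlooks

Active corruptions are an obstacle to two-party SDP in their own right. A task can need no cryptography against passive parties and still have no statistically private protocol against active ones. For arbitrary universes, polynomially many rounds and $\varepsilon\le\ln^{-4}n$, the obstacle disappears once $\delta=n^{-\omega(\log n)}$, and in general not before.

The separating task is artificial and the bounds are asymptotic. Three questions remain open. The first is whether there is a separation with one-bit rows. The second is whether the compiler for arbitrary universes can handle constant $\varepsilon$ with only a constant-factor loss. The third is which efficient protocols can be compiled efficiently.

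## References

[1] B. Barak and M. Mahmoody. Merkle Puzzles Are Optimal. CRYPTO 2009.

[2] A. Beimel, K. Nissim, and E. Omri. Distributed Private Data Analysis: Simultaneously Solving How and What. CRYPTO 2008.

[3] M. Bun, M. Gaboardi, and C. Wagaman. Separating Oblivious and Adaptive Differential Privacy under Continual Observation. arXiv:2603.11029, 2026.

[4] R. Canetti, E. Kushilevitz, and Y. Lindell. On the Limitations of Universally Composable Two-Party Computation without Set-up Assumptions. EUROCRYPT 2003.

[5] A. Cheu, A. Smith, and J. Ullman. Manipulation Attacks in Local Differential Privacy. IEEE S&P 2021.

[6] S. Denisov, H. B. McMahan, K. Rush, A. Smith, and A. Thakurta. Improved Differential Privacy for SGD via Optimal Private Linear Operators on Adaptive Streams. NeurIPS 2022.

[7] C. Dwork and J. Lei. Differential Privacy and Robust Statistics. STOC 2009.

[8] C. Dwork and A. Roth. The Algorithmic Foundations of Differential Privacy. *Foundations and Trends in Theoretical Computer Science* 9(3–4), 2014.

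[9] O. Goldreich. *Foundations of Cryptography, Volume 2*. Cambridge University Press, 2004.

[10] O. Goldreich, A. Sahai, and S. Vadhan. Honest-Verifier Statistical Zero-Knowledge Equals General Statistical Zero-Knowledge. STOC 1998.

[11] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman. Rectangles Are Nonnegative Juntas. STOC 2015.

[12] I. Haitner, N. Mazor, J. Silbak, and E. Tsfadia. On the Complexity of Two-Party Differential Privacy. STOC 2022.

[13] I. Haitner, N. Mazor, J. Silbak, E. Tsfadia, and C. Yan. Mildly Accurate Computationally Differentially Private Inner Product Protocols Imply Oblivious Transfer. arXiv:2502.15629, 2025.

[14] T. E. Harris. A Lower Bound for the Critical Probability in a Certain Percolation Process. *Proceedings of the Cambridge Philosophical Society* 56, 1960.

[15] R. Impagliazzo and S. Rudich. Limits on the Provable Consequences of One-Way Permutations. STOC 1989.

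[16] N. Kohli and P. Laskowski. Differential Privacy for Black-Box Statistical Analyses. PoPETs 2023.

[17] E. Linder, S. Raskhodnikova, A. Smith, and T. Steinke. Privately Evaluating Untrusted Black-Box Functions. arXiv:2503.19268, 2025.

[18] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan. The Limits of Two-Party Differential Privacy. FOCS 2010.

[19] F. McSherry and K. Talwar. Mechanism Design via Differential Privacy. FOCS 2007.

[20] F. Meisingseth, C. Rechberger, and F. Schmid. Practical Two-party Computational Differential Privacy with Active Security. PoPETs 2025(1), 341–360.

[21] I. Mironov, O. Pandey, O. Reingold, and S. Vadhan. Computational Differential Privacy. CRYPTO 2009.

[22] R. Rogers, A. Roth, A. Smith, and O. Thakkar. Max-Information, Differential Privacy, and Post-Selection Hypothesis Testing. FOCS 2016.

## A Proofs

### A.1 Proof of Lemma 4.1

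Form each $\Gamma(z)$ from $k$ independent uniform tokens. The probability that some $M$ columns have all their tokens in a set of size below $M/2$ is at most $N^M2^M2^{-kM}\le2^{-M}$. By a Chernoff bound, the second property fails with probability at most $Me^{-kN/(3M)}$. The sum of these is below 1. ∎

### A.2 Proof of Lemma 4.2

Changing one row changes every weight, including $w_\bot$, by a factor of at most $e^{2\lambda}$. This gives privacy. The bound for a token $t$ follows from the definition of $w_\bot$.

Now let the first $m$ rows be uniform. The columns are independent, and Hoeffding's inequality gives $\rho\le e^{-0.405\lambda^2m}\le M^{-12}$. Let $\mu=\mathbb Ew_z=(\cosh\lambda)^m$. Then
$$\mathbb Ew_z^2=\mu^2(1+\tanh^2\lambda)^m\le2\mu^2M^{30}.$$
We make three estimates.

- By Chebyshev's inequality, $\sum_zw_z\ge N\mu/2$ except with probability $8/M^3$.
- The sum for a token has at most $2kM^{32}$ terms, so it exceeds $(2k+1)M^{32}\mu$ with probability at most $4k/M^2$. Hence $w_\bot=O(kN\mu/\sqrt M)$ except with probability $4k/M$.
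- Reweighting by $w_z/\mu$ makes the entries of column $z$ independent with mean $\tanh\lambda\ge0.97\lambda$. Under this law, $z$ is invalid with probability at most $e^{-(0.07\lambda)^2m/2}\le M^{-1/14}$. By Markov's inequality, the invalid columns have total weight at most $N\mu M^{-1/28}$ except with probability $M^{-1/28}$.

When all three hold, $\mathsf{Select}$ fails to output a valid column with probability at most $2M^{-1/28}+O(k/\sqrt M)\le M^{-1/30}$. ∎

### A.3 Proof of Proposition 4.4

*Usefulness.* Let $x$ be consistent and $y$ regular. By Lemma 4.2, the samples form a query of valid columns except with probability $rM^{-1/30}+r^2kM^{-1/2}=o(1)$. Since $\nu(x)=0$, we have $\hat u=u$, and $A$ answers with probability at least $1-1/n$. Setting II has no noise. In Setting I the noise has scale at most $4r^{4-1/11}/\varepsilon$, so it exceeds $r^4$ in some coordinate with probability at most $2r^3e^{-\varepsilon r^{1/11}/4}=o(1)$. Clamping does not increase the error.

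*Privacy of $B$.* Its message is $(4\lambda r,0)$-SDP, and $4\lambda r\le\varepsilon$. The reply is post-processing.

*Privacy of $A$.* Let $x,x'$ differ in row $i$. Then $|\nu(x)-\nu(x')|\le1$, so the probabilities of answering and of refusing each change by a factor of at most $e^{\varepsilon/2}$. If either matching has size at least $n^{1/4}/8$, then both answering probabilities are at most $e^{-n^{1/5}}$. This is below the claimed $\delta$, and we are done.

Otherwise $W^*=W(x)\cup W(x')\cup\{i\}$ has at most $n^{1/4}$ rows. Call a token *covered* if it names only rows in $W^*$, and call a column *touched* if its set contains a covered token. There are at most $M^{1/4}$ covered tokens. So for every $y$, each sample is touched with probability at most $M^{-1/4}$, and more than $j$ samples are touched with probability at most $(rM^{-1/4})^{j+1}$.

Suppose that at most $j$ samples are touched. If $u_e$ has a holder outside $W^*$, then $\hat u_e$ is the same for $x$ and $x'$. Thus $P_H$ can differ only if all columns indexed by $H$ are touched. The two answers therefore differ by at most $2\ell\binom js$ in $\ell_1$-norm, and the noise makes them $(\varepsilon/2,0)$-close. ∎

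### A.4 Proof of Lemma 5.2

Fix a strategy and an output rule that attain $\Phi_\emptyset(I)$. Obtain $u'$ from $u$ by resampling every $u_e$ all of whose tokens occur in $I$. Call these secrets *fresh*. The datasets $x(u)$ and $x(u')$ differ in at most $gr$ rows. By group privacy, applied for each fixed $(u,u')$, it suffices to show that the attack, run against $x(u')$, is accurate for $u$ with probability at most $2^{-\ell}$.

Condition on $u'$ and on the output $(\mathbf z,v)$ of that run. The fresh secrets of $u$ are still independent and uniform. Let $r'\ge r/4$ be the number of columns of $\mathbf z$ hit by $I$. The product $P_H$ has a fresh factor exactly when all columns indexed by $H$ are hit. Different $H$ use disjoint families of secrets, because the sets $\Gamma(z_a)$ are disjoint. Hence each coordinate of $F(u,\mathbf z)$ is a constant plus a sum of $D=\binom{r'}s$ independent signs, and the coordinates are independent.

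In Setting II we have $D=1$ and $\Delta=0$, so each coordinate of $v$ is right with probability at most $1/2$. In Setting I we have $D=\Omega(r^{10})$, so each coordinate is within $\Delta$ with probability at most $(\Delta+1)/\sqrt D=O(1/r)\le1/2$. ∎

### A.5 Proof of Lemma 5.3

For a complete transcript,
$$q(Y,\tau)=\prod_{i\le m}\frac{P(\tau\mid Y_{\le i})}{P(\tau\mid Y_{<i})}.$$
Fix $y_{\le i}$. Averaging $B$'s privacy guarantee gives $P(S\mid y_{\le i})\le e^{\varepsilon'}P(S\mid y_{<i})+\delta'$ for every set $S$ of transcripts. Let $S$ be the set on which the $i$-th factor exceeds $2e^{\varepsilon'}$. Then $P(S\mid y_{\le i})\le P(S\mid y_{\le i})/2+\delta'$, so this probability is at most $2\delta'$. Consequently $q(Y,\tau)>L/2$ with probability at most $2m\delta'$.

Let $E$ be the event that some prefix has $q>L$. Let $P^\otimes$ be the law under which $Y$ and $\tau$ are independent with their original marginals. Summing over the first such prefix gives $P^\otimes(E)\le\Pr[E]/L$. Therefore
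$$\Pr[E]\le2m\delta'+(L/2)P^\otimes(E)\le2m\delta'+\Pr[E]/2 .\qquad∎$$

### A.6 Proof of Lemma 5.4

Give a question about $Z$ the cost $\theta^{|Z|}$. A question is *counted* if the total cost of all earlier questions is below $M-1$. The counted questions then cost at most $M$ in total. Let $Q$ be the number of counted questions with a positive answer.

First run the same observer under $P^\otimes$, halting it in any state that is impossible in the truncated experiment. The transcript is now independent of $Y$. Given that the learned columns are valid, the negative answers form a decreasing event in the remaining validity bits. By Harris' inequality, a question about $Z$ is answered positively with conditional probability at most $\rho^{|Z|}\le M^{-2}\theta^{|Z|}$. From any state, a further counted positive answer therefore has probability at most $1/M$. Thus $P^\otimes(Q\ge i)\le M^{-i}$.

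The event that the $i$-th counted positive answer arrives at history $h$ is determined by $(Y,h)$, and these events are disjoint for different $h$. In the truncated experiment, every pair $(y,h)$ has at most $L$ times its probability under $P^\otimes$. Hence
$$\Pr[Q\ge i]\le LM^{-i}\le M^{K_1-i}.$$
This gives $\Pr[Q>K_1]\le1/M$ and $\mathbb EQ\le K_1+1$.

Every question is about a heavy set, so its probability of a positive answer exceeds its cost. Thus $\mathbb EQ$ is at least the expected cost of the counted questions, and the total cost reaches $M-1$ with probability at most $(K_1+1)/(M-1)=o(1)$. Otherwise all questions are counted. ∎

### A.7 Proof of Lemma 5.5

We use an induction in the style of the Sauer–Shelah lemma. Let
$$f(c,d)=\sum_{i<d}\binom ciN^iM^{c-i}.$$
We claim that if $|\mathcal D|>f(c,d)$, then for at least a $2^{-d}$ fraction of $(t_a)\in J^c$, some member of $\mathcal D$ has $t_a\in\Gamma(z_a)$ for at least $d$ indices.

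The claim is trivial for $d=0$ and vacuous for $c=0<d$. Otherwise, split $\mathcal D$ into fibres according to the first column. If some fibre has more than $f(c-1,d)$ members, apply induction to that fibre. If none does, the identity
$$f(c,d)=Mf(c-1,d)+Nf(c-1,d-1)$$
shows that at least $M$ fibres have more than $f(c-1,d-1)$ members. By Lemma 4.1, at least half of all $t_1$ lie in $\Gamma(z_1)$ for the first column $z_1$ of such a fibre. For each such $t_1$, induction shows that at least a $2^{-(d-1)}$ fraction of $(t_2,\dots,t_c)$ supplies $d-1$ further indices. This proves the claim.

For $d=\lceil c/4\rceil$ we have $f(c,d)\le2^cN^{c/4}M^{3c/4}=(2M^9)^c$. ∎

### A.8 Proof of Proposition 5.6

*Proof overview.* We first guess which of the learned columns $B$ will output. Whenever some of these are learned, we extend the target by tokens that hit a quarter of them. Only $A$'s messages can raise the value of an extension, and few extensions ever have a high value. By Lemma 5.5 and (1), the new columns almost surely admit an extension of low value.

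*Marking the output columns.* A *step of $B$* is a message of $B$ followed by a run of the observer. After the transcript is complete we add one last step, in which $B$ announces its output and any valid output columns not yet learned become learned.

By usefulness and Lemmas 4.2 and 5.3, $B$ wins the truncated experiment with probability at least $1/100-o(1)-1/400\ge1/200$. List the columns in the order in which they are learned, breaking ties by index. By Lemma 5.4, with probability at least $1/400$, $B$ wins and the list has at most $K$ entries. A winning output consists of $r$ distinct entries of the list. So there is a fixed set of $r$ positions such that, with probability at least $p$, $B$ wins and outputs exactly the columns at these positions. We call a column *marked* when it enters the list at one of these positions.

*The values.* For $I\in J^c$ with $c\le r$, let $\phi_h(I)$ be the average of $\Phi_h$ over all targets that begin with $I$. For fixed $I$, this value is preserved in expectation by a message of $A$, even given the observer's state. It never increases in a step of $B$. It is therefore a non-negative supermartingale along the rest points, which we freeze if the experiment ends early.

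We divide the execution into *epochs*, each ending with a step of $B$ that marks at least one column. We maintain a tuple $I$, whose length is the number of marked columns, such that at the start of epoch $i=0,1,\dots$
$$\phi_h(I)\le\Lambda^i\zeta.\tag{3}$$
Initially $I$ is empty, and (3) follows from Lemma 5.2.

*One epoch.* Condition on the state at the start of epoch $i$. For each $1\le c\le r-|I|$, let $\mathcal B_c$ be the set of $I'\in J^c$ such that $\phi_h(I,I')>\Lambda^{i+1}\zeta$ at some rest point of the epoch so far. A tuple in $[N]^c$ is *blocked* if every $I'$ that meets it lies in $\mathcal B_c$. Both $\mathcal B_c$ and the set of blocked tuples only grow. We consider two kinds of failure.

The first is that $\mathcal B_c$ reaches density $2^{-r}$ in $J^c$. At the start of the epoch, the average of $\phi_h(I,I')$ over $I'$ is $\phi_h(I)$. By Ville's inequality and (3), the expected final density of $\mathcal B_c$ is at most $1/\Lambda$. This failure therefore has probability at most $2^r/\Lambda$.

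The second is that, before the first failure, a tuple of $c$ distinct valid columns becomes blocked while all its columns are unlearned. By Lemma 5.5, at most $(2M^9)^c$ tuples become blocked before the first failure. By (1), a tuple of distinct unlearned columns is wholly valid with conditional probability at most $\theta^c$ at the rest point where it becomes blocked. Summing over tuples, this failure has probability at most $(2M^9\theta)^c\le2/M$.

Suppose that no failure occurs, and that the epoch ends with a step from the rest point $h$ that marks $c$ columns. These columns are distinct and valid, and they were unlearned up to $h$. Their tuple is therefore not blocked at $h$. Append to $I$ the first $I'\notin\mathcal B_c$ that meets it. The step does not increase $\phi$, so (3) holds for $i+1$.

*Conclusion.* There are at most $r$ epochs and $r$ values of $c$. In both settings $Mp/r^2\to\infty$, so the total failure probability is at most
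$$r^2(2^r/\Lambda+2/M)\le p/4.$$
Let $E$ be the event that $r$ columns are marked and no failure occurs. Then, with probability at least $3p/4$, $E$ occurs and $B$ wins with the marked columns.

On $E$, the completed target $I$ hits at least $r/4$ of the marked columns. The event $E$ and the target $I$ are determined by $Y$, the transcript and $B$'s output. Given these, $u$ has its posterior law for the transcript. So an output whose query consists of the marked columns is accurate with conditional probability at most $\Phi_\tau(I)$. When $I$ is completed its value is at most $\Lambda^r\zeta$, and afterwards this value is a supermartingale. Hence $3p/4\le\Lambda^r\zeta$. ∎

### A.9 Proofs of Theorems 3.1 and 3.2

In both theorems, part 1 follows from Proposition 4.4. In Setting II the value of $\delta$ is $n^{-g/4}$. In Setting I it is negligible because $j\to\infty$.

In Setting I there are polynomially many columns and secrets, and the weights of $\mathsf{Select}$ are rational. With $\Gamma$ and the numerical parameters as advice, the predicate and the matching are computable in polynomial time. Both messages can be sampled from fair coins in strict polynomial time up to statistical distance $2^{-n}$. This changes $\delta$ and the usefulness by $O(2^{-n})$.

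For part 2, Proposition 5.6 shows that either $\delta'>1/(1600m)$ or
$$e^{\varepsilon'gr}(2^{-\ell}+gr\delta')\ge\tfrac34\,p\,\Lambda^{-r}.\tag{4}$$

In Setting I, both $m$ and $K$ are polylogarithmic. The right-hand side of (4) is then $\exp(-O(r^2\ln\ln n))=n^{-o(1)}$. Moreover $e^{\varepsilon'r}=n^{o(1)}$ and $2^{-\ell}\le n^{-\ln2}$. Both alternatives give $\delta'\ge n^{-o(1)}$.

In Setting II we have $m=O(g\ln n/\varepsilon^2)$, and the right-hand side of (4) is $\Omega(K^{-2})=\Omega(\varepsilon^4/\ln n)$. The term $e^{\varepsilon'g}2^{-n}$ is exponentially small. Both alternatives give the claimed bound. ∎

### A.10 Proof of Lemma 6.2

Write $P_w$ for the law of the transcript on $(w,y)$. Let $E$ be the event that some prefix has $a_w>e^\gamma a_{w'}$. Summing over the first such prefix gives $P_{w'}(E)\le e^{-\gamma}P_w(E)$. Closeness then gives $P_w(E)\le e^{-\xi}P_w(E)+\delta_1$, so both $P_w(E)$ and $P_{w'}(E)$ are at most $2\delta_1/\xi$. By symmetry, a violation has probability at most $4\delta_1/\xi$ under either law.

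Suppose that an execution on $w$ reaches a turn at which $p_w$ gives probability above $\beta$ to violating messages. Then a violation follows with probability above $\beta$. So such a turn is reached with $P_w$-probability at most $4\delta_1/(\xi\beta)$, and likewise for $w'$.

The event that the pair becomes broken is thus the union of two events. One has $P_w$-probability at most $8\delta_1/(\xi\beta)$, and the other has $P_{w'}$-probability at most the same. Group privacy transfers both bounds to $P_x$. ∎

### A.11 Proof of Theorem 3.3

*The guard.* By the choice of $R$, all $T+1$ Laplace variables have absolute value below $R/4$ except with probability $\beta_0$. In that case the guard continues at level 0 and stops at every level of at least $R$.

Let $x,x'$ differ in row $i$. In part (a), their levels differ by at most 1 by the triangle inequality. In part (b), if $D$ is sound for $x$ and $|D|\le2R$, then $D\cup\{i\}$ is sound for $x'$, because $x^{D'}=x'^{D'}$ whenever $i\in D'$. Levels never exceed $2R+1$, so again they differ by at most 1.

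Fix any strategy of $B$. The probability of a compiled transcript is the product of three factors: $B$'s weight, the probability of the guard's decisions given the levels along the transcript, and the product $c_x$ of the probabilities of $A$'s ordinary messages. The first factor is the same for $x$ and $x'$, and the second changes by a factor of at most $e^{\eta/2}$. It remains to compare $c_x$ with $c_{x'}$ outside a set of transcripts that has probability at most $2\beta_0$ under $x$. We first exclude the transcripts in which $A$ sends an ordinary message at level $R$ or more. These have probability at most $\beta_0$.

*Privacy in part (a).* At a level below $R$, the pair $(x,x')$ is unbroken, so $A$'s next message violates it with probability at most $\beta$. Outside a further event of probability $T\beta=\beta_0$, we have $c_x=a_x\le e^\gamma a_{x'}=e^\gamma c_{x'}$. The total privacy loss is $\gamma+\eta/2=\varepsilon+\eta$.

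*Privacy in part (b): the weights stay close.* At a turn $h$ where $A$ sends an ordinary message, the level of $x$ is below $R$. So the families $G(h)$ for $x$ and for $x'$ are both non-empty. Let $\mathcal W(h)$ consist of the datasets $x^D$ with $D$ in the first family and $x'^D$ with $D$ in the second. This set only shrinks over time.

Any $w_1,w_2\in\mathcal W(h)$, with erased sets $D_1,D_2$, are linked through $w_{12}=x^{D_1\cup D_2\cup\{i\}}$. By soundness, the *linking pairs* $(w_1,w_{12})$ and $(w_2,w_{12})$ are unbroken. There are at most $4n^{4R}$ linking pairs.

Assume inductively that all members of $\mathcal W(h)$ have positive weight at $h$, as is the case at $A$'s first turn. Then the linking datasets have positive weight too. If $(w,w')$ is an unbroken pair with positive weights, every non-violating message satisfies $p_w(\sigma\mid h)\le e^{2\gamma}p_{w'}(\sigma\mid h)$. Hence every set $S$ of messages satisfies
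$$p_w(S\mid h)\le e^{2\gamma}p_{w'}(S\mid h)+\beta.\tag{5}$$

Let $S$ be the set of messages that violate the linking pair $(w_1,w_{12})$, so that $p_{w_1}(S\mid h)\le\beta$. For any $w_0\in\mathcal W(h)$, applying (5) along $w_0,w_{01},w_1$ gives
$$p_{w_0}(S\mid h)\le(e^{4\gamma}+e^{2\gamma}+1)\beta\le12\beta.$$
The distribution (2) is a mixture of such $p_{w_0}$. So, outside an event of total probability $48Tn^{4R}\beta=\beta_0$, no message violates a current linking pair. After each message $\sigma$, the weights $a_w(h\sigma)$ for $w\in\mathcal W(h)$ are then within a factor $e^{2\gamma}$ of one another. One of them is positive because $\sigma$ was sent. Hence all are positive, which continues the induction.

*Privacy in part (b): telescoping.* Suppose that $A$ sends $t\ge1$ ordinary messages, since otherwise $c_x=c_{x'}=1$. Let $G_l$ be the family used on $x$ for the $l$-th message, and let $h_l$ be the history just after that message. For a family $G$, write
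$$\Sigma_l(G)=\sum_{D\in G}\psi^{|D|}a_{x^D}(h_l),\qquad Z_l=\sum_{D\in G_l}\psi^{|D|}.$$
Messages of $B$ do not change $A$'s weights, so multiplying the probabilities (2) gives
$$c_x=\frac{\Sigma_t(G_t)}{Z_1}\prod_{l<t}\frac{\Sigma_l(G_l)}{\Sigma_l(G_{l+1})}.$$
Since $G_{l+1}\subseteq G_l$, the $l$-th factor of the product equals $1+\omega(Z_l/Z_{l+1}-1)$ for some $\omega\in[e^{-2\gamma},e^{2\gamma}]$. By concavity, its logarithm lies between $e^{-2\gamma}$ and $e^{2\gamma}$ times $\ln(Z_l/Z_{l+1})$.

Fix any $w$ in the set $\mathcal W$ of the turn at which the $t$-th message is sent. Then $\Sigma_t(G_t)$ is within a factor $e^{2\gamma}$ of $Z_ta_w(h_t)$. It follows that
$$\left|\ln\frac{c_x}{a_w(h_t)}\right|\le2\gamma+(e^{2\gamma}-1)\ln\frac{Z_1}{Z_t}\le10\gamma R\ln\frac1\psi=\frac\eta4,$$
where we used $Z_1\le(1+\psi)^n\le2$ and $Z_t\ge\psi^R$. The same bound holds for $c_{x'}$ with the same $w$. Thus $c_x\le e^{\eta/2}c_{x'}$, and the total privacy loss is $\eta$.

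*Honest executions.* Consider an execution of $\pi$ on $(x,y)$.

- In part (a), $A$'s level stays at 0 unless one of at most $(n|\chi|)^R$ adjacent pairs within distance $R$ of $x$ becomes broken. Apply Lemma 6.2 with $d=R$, $\xi=\eta/2$ and $\delta_1=\delta$.
- In part (b), the level stays at 0 unless one of at most $n^{8R+4}$ pairs $(x^{D'},x^{D''})$ becomes broken. For large $C$ we have $(2R+1)\varepsilon\le\gamma/2$. By group privacy, Lemma 6.2 applies with $d=2R+1$, $\xi=\gamma/2$ and $\delta_1=2(2R+1)\delta$.

Each of $e^d$, $1/\xi$, $1/\beta$ and $1/\beta_0$ is $n^{O(R)}$. So for large $C$, the level stays at 0 except with probability $\beta_0$. The same holds for $B$.

Take a transcript along which both parties' levels stay at 0. Each guard continues throughout with probability at least $1-\beta_0$. In part (a), $c_x=a_x$. In part (b), the family $G$ never changes and contains the empty set, so $c_x\ge a_x/(1+\psi)^n\ge(1-\beta_0)a_x$. The transcript therefore keeps at least a $1-4\beta_0$ fraction of its probability. Hence the two transcript distributions are within distance $6\beta_0\le\delta'$. The parties apply the output rules of $\pi$, so the same holds for the outputs. ∎

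### A.12 Proof of Corollary 3.4

For part 1, choose $f=f(n)\to\infty$ with $f\le(\ln n)^{1/4}$ and $f\ln n=o(\log_n(1/\delta))$, and put $\delta'=n^{-f}$. Then $R=O(f\ln n)$ and $R^2\ln(n/\delta')=o(\ln^4n)$. Theorem 3.3(b) applies when $\varepsilon\le\ln^{-4}n$, and Theorem 3.3(a) applies in the other case.

For part 2, apply Theorem 3.2 with $g=\lceil4c\ln n\rceil$ and $\varepsilon=\ln^{-4}n$. For constant $\varepsilon'$ it gives $\delta'\ge n^{-O(1)}$. ∎

### A.13 Proof of Proposition 7.1

For part 1, apply the GMW compiler to the efficient version of $\pi_{\mathrm{pass}}$. We use the following guarantee, which requires only one-way functions [9, Section 7.4]. Honest outputs are preserved. The view of every efficient active adversary is computationally indistinguishable from the output of an *augmented semi-honest* adversary for the original protocol. Such an adversary may substitute its input at the start and may abort, but otherwise follows the protocol with fresh coins.

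The output of an augmented semi-honest adversary is a mixture of post-processed passive views, with mixing weights independent of the honest input. It is therefore $(\varepsilon,\mathsf{negl}(n))$-SDP.

For part 2 we use the splitting argument of [4]. Suppose that such a protocol $(A,B)$ exists, with functionality $\mathcal F$. Let $\hat A$ run $\mathcal F$ on $A$'s input together with the simulator for a corrupted $B$ under the dummy adversary. It exchanges the simulator's messages with the other party, and it outputs what $\mathcal F$ delivers to $A$. Define $\hat B$ symmetrically. We restrict both machines to the rounds and message lengths of the protocol, replacing missing or malformed messages by a default. Both machines are efficient.

An efficient environment can play $B$ and evaluate the task's predicate, so replacing $A$ by $\hat A$ changes the usefulness negligibly. An efficient environment can also play $\hat A$, so the same holds when we then replace $B$ by $\hat B$. Hence $(\hat A,\hat B)$ is $1/100$-useful.

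Any strategy against $\hat A$ or $\hat B$, combined with the corresponding simulator, is an ideal-world adversary whose view determines the transcript. Thus $(\hat A,\hat B)$ is actively $(\sqrt{\ln n},n^{-c})$-SDP, which contradicts Theorem 3.1. ∎
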